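\documentclass{llncs}

\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}
\usepackage{tikz}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\sinit}{s_{\mathit{init}}}
\newcommand{\Err}{\mathit{Err}}
\newcommand{\Op}{\mathit{Op}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\payoff}{\mathit{payoff}}
\newcommand{\val}{\mathit{val}}
\newcommand{\sched}{\mathfrak{S}}
\newcommand{\rsched}{\mathfrak{R}}
\newcommand{\tsched}{\mathfrak{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Rat}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}

\title{Resilient Control Strategies for Systems\\ That Can Fail During Repair}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A scheduler of a Markov decision process is resilient if, after every error, it recovers almost surely, and with probability at least $\wp$ does so at cost at most $R$. Baier et al.\ (2017) compute a resilient scheduler of maximal long-run availability in polynomial time, provided that $R$ is unary and no error can occur during a repair. We admit errors during repair. For unary $R$, we solve the problem exactly in polynomial time whenever the depth of error cascades is bounded by a constant; the earlier model has depth one. For arbitrary models, unary $R$ and fixed $\eps>0$, we give a polynomial-time algorithm that either refutes resilience or returns a scheduler that meets the threshold $\wp-\eps$ and loses no availability. If the cost bound is also relaxed to $(1+\eps)R$, then $R$ may be binary, and the running time is $2^{O(\eps^{-1}\log^2\eps^{-1})}$ times a fixed polynomial. Under the Exponential Time Hypothesis, the exponents of the first two algorithms are nearly optimal.
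\end{abstract}

\section{Introduction}

A system under repair can fail again. A second disk may break while an array is being rebuilt, and a retransmitted message may be lost like the original. Each new error brings its own recovery deadline, and these deadlines compete. An old error may call for a quick and risky repair, while a recent one is better served by a slow and reliable one.

Baier, Dubslaff, Koren\v{c}iak, Ku\v{c}era and \v{R}eh\'ak \cite{BDKKR} formalized the choice of repairs in Markov decision processes (MDPs). Some states are errors, operational states earn payoffs, and non-operational states incur costs. A scheduler is \emph{resilient} if, after every history that ends in an error, it reaches an operational state almost surely, and reaches one within cost $R$ with probability at least $\wp$. Their main theorem says that one can decide in polynomial time whether a resilient scheduler exists, and compute one that maximizes the expected mean payoff, called the \emph{availability}. The theorem has two hypotheses. The bound $R$ is unary, and the model guarantees that \emph{no error occurs between an error and the next operational state}. Without the first hypothesis their algorithm is exponential and the problem is PSPACE-hard. The second underlies their whole construction, which tracks one error at a time.

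\paragraph{Our Contribution.}
We keep the definitions of resilience and availability and drop the second hypothesis. Theorem~\ref{thm:main} provides three algorithms.
\begin{itemize}
\item A \emph{cascade} is a sequence of errors, each of which occurs while the previous one is unrepaired and its deadline has not passed. Its \emph{depth} is its length, with all errors that share the last deadline counted once. For unary $R$ and any fixed bound $k$ on the depth, we solve the problem \emph{exactly} in polynomial time. The case $k=1$ already contains the theorem of \cite{BDKKR}.
\item For \emph{every} model, unary $R$ and fixed $\eps>0$, we either refute resilience or compute a scheduler that is resilient for $\wp-\eps$ and $R$, in polynomial time. Its availability is at least that of every scheduler that is resilient for $\wp$ and $R$.
\item If the computed scheduler may also use the cost bound $(1+\eps)R$, then \emph{both} hypotheses disappear. For binary $R$, the running time is $2^{O(\eps^{-1}\log^2\eps^{-1})}$ times a polynomial that does not depend on $\eps$.
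\end{itemize}
The exponents in the first two running times are $O(k)$ and $O(\eps^{-1}\log\eps^{-1})$. Under the Exponential Time Hypothesis (ETH), they cannot be lowered to $o(k)$ and $O((1/\eps)^{1-\kappa})$, respectively, for any $\kappa>0$ (Theorem~\ref{thm:lower}).

There are two main ingredients. First, however many errors are pending, $O(\eps^{-1}\log\eps^{-1})$ clocks suffice to track their deadlines up to an error probability of $\eps$. Second, linear objectives can be optimized exactly and in polynomial time subject to a bound on one conditional expectation that must hold at \emph{every visit} to a given set of states. We need the second ingredient because a cost window can contain exponentially or even unboundedly many errors, so that we cannot afford a rounding step at each of them.

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=2.3cm,y=1.15cm,font=\scriptsize,>=stealth]
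\node[draw,rounded corners,inner sep=5pt] (o) at (0,0) {$\sinit$};
\node[draw,thick,inner sep=5pt] (a) at (1,0) {$e_1\mid 1$};
\node[draw,thick,inner sep=5pt] (b) at (2,0) {$e_2\mid 1$};
\node[draw,thick,rounded corners,inner sep=5pt] (s) at (3,1) {$\mathit{slow}\mid 2$};
\node[draw,thick,rounded corners,inner sep=5pt] (t) at (3,-1) {$\mathit{sure}\mid 1$};
\node[draw,rounded corners,inner sep=5pt] (p) at (4,0) {$\mathit{op}$};
\draw[->] (o) to[bend left] (a);
\draw[->] (a) to[bend left] node[below] {$1/2$} (o);
\draw[->] (a) -- node[above] {$1/2$} (b);
\draw[->] (b) -- node[above left] {$\alpha,1/2$} (s);
\draw[->] (b) -- node[above] {$\alpha,1/2$} (p);
\draw[->] (b) -- node[below left] {$\beta$} (t);
\draw[->] (s) -- (p);
\draw[->] (t) -- (p);
\path[->] (p) edge[loop right] (p);
\end{tikzpicture}
\caption{Two errors with competing deadlines. The numbers inside states are costs.}
\label{fig:example}
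\end{figure}

\paragraph{Example.}
In Fig.~\ref{fig:example}, the states $\sinit$ and $\mathit{op}$ are operational, and the error $e_2$ can interrupt the repair of $e_1$. Let $R=2$ and $\wp=2/3$, and let $x$ be the probability of choosing $\alpha$ in $e_2$. The error $e_2$ is repaired in time with probability $1-x/2$, so it favors $\beta$. The preceding error $e_1$ is repaired in time with probability $1/2+x/4$, so it favors $\alpha$. Resilience forces $x=2/3$. This model has depth two.

\paragraph{Related work.}
The closest work is \cite{BDKKR}. From it we take the problem, the unfolding of costs into states, and the encoding of a threshold by the weights $1-\wp$ and $-\wp$. Its PSPACE bound rests on \cite{HK}. Resilience is a branching-time property, and synthesis for such properties is undecidable in general \cite{BBFK}. Bordais et al.\ \cite{BBGR} study a logic of bounded-horizon probability constraints that must hold after every history. For that logic they prove a doubly exponential upper bound for deterministic schedulers and undecidability for randomized ones. McMahan \cite{McM} gives polynomial-time bicriteria approximations for finite-horizon constrained MDPs by adding rounded budgets to the states.

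Several of our tools have older roots. Promised values as state variables, and multipliers that rise only when a constraint binds, come from the theory of self-enforcing contracts \cite{TW,MM}. Our processing of states by decreasing multiplier follows the largest-index-first computation of Gittins indices \cite{VWB}. The outer linear program is a semi-Markov version of that of Hordijk and Kallenberg \cite{HoKa}, and the random rounding of costs is in the spirit of approximate counting \cite{Morris}. The lower bounds start from \cite{CHKX,GLRSW}.

\section{Notations and problem statement}

\subsection{Markov decision processes}

An MDP $\cM=(S,\Act,P,\sinit)$ has finite sets of states and actions, rational transition probabilities $P(s,\alpha,s')$, and an initial state. Every state has an enabled action unless it is declared \emph{terminal}. A \emph{scheduler} $\sched$ maps finite paths to distributions over enabled actions. It is \emph{memoryless} if only the last state matters, and \emph{MD} if it is also deterministic. An \emph{$\sched$-history} is a finite path from the initial state that has positive probability under $\sched$. For such a path $\pi$, we write $\Pr^\sched_\pi$ and $\E^\sched_\pi$ for the conditional law and expectation of the path that continues from the last state of $\pi$. The behavior of $\sched$ after $\pi$ is its \emph{residual} at $\pi$.

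The schedulers we compute have finite memory with randomized updates. Such a controller induces a scheduler with the same distribution on paths. A lower bound on a conditional expectation that holds given the history and some of the memory contents also holds given the history alone, by averaging. We use this without further mention.

\subsection{Markov decision processes with repair}

An \emph{MDP with repair} is an MDP $\cM$ with disjoint sets $\Err,\Op\subseteq S$ and functions $\cost,\payoff\colon S\to\Nat$, where $\cost$ vanishes on $\Op$ and $\payoff$ vanishes outside $\Op$. Nothing else is required. In \cite{BDKKR} it is assumed in addition that
\begin{equation}
\text{every path visits $\Op$ between any two visits to $\Err$.}\tag{*}\label{star}
\end{equation}

Fix a cost bound $R$ and a path with states $s_0s_1\ldots$ from $\sinit$. An \emph{error} is a position $i$ with $s_i\in\Err$. Its \emph{deadline} is $R+\sum_{l<i}\cost(s_l)$. It is \emph{pending} at $j>i$ if none of $s_i,\ldots,s_j$ is in $\Op$ and $\sum_{i\le l<j}\cost(s_l)\le R$.

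\begin{definition}[Depth]
A \emph{cascade} is a finite sequence of consecutive errors of a path, each of which, except the first, occurs while its predecessor is pending. The model has \emph{depth at most $k$} if in every cascade at most $k-1$ errors have a smaller deadline than the last one.
\end{definition}

Under \eqref{star} all cascades have length one, so the depth is one. Depth one also permits new errors after a missed deadline, and any number of overlapping errors with no cost between them.

\subsection{Long-run availability and resilient schedulers}

The \emph{availability} of a scheduler is the expectation of
\[
\liminf_{n\to\infty}\ \frac1n\sum_{i<n}\payoff(s_i).
\]
For an infinite path, let $T$ be the total cost of its states up to the first visit to $\Op$. If there is no such visit, let $T=\infty$.

\begin{definition}[Resilient schedulers \cite{BDKKR}]
A scheduler $\sched$ is \emph{$(\wp,R)$-resilient} if every $\sched$-history $\pi$ that ends in $\Err$ satisfies
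\[
\Pr\nolimits^\sched_\pi(T\le R)\ge\wp
\qquad\text{and}\qquad
\Pr\nolimits^\sched_\pi(T<\infty)=1 .
\]
\end{definition}

An input consists of an MDP with repair, a rational $\wp\le1$, and $R\in\Nat$. For $\wp\le 0$ the first condition is void. We write $|\cM|$ for the size of the input without $R$, with all numbers in binary. A $(\wp,R)$-resilient scheduler is \emph{optimal} if no $(\wp,R)$-resilient scheduler has a larger availability.

\section{The results}

\begin{theorem}\label{thm:main}
Let $\cM$ be an MDP with repair, not necessarily satisfying \eqref{star}. Let $\wp\le1$ be rational, $R\in\Nat$, and let $1/\eps\ge2$ be an integer. There are algorithms that either correctly report that no $(\wp,R)$-resilient scheduler exists, or compute a finite-memory scheduler $\rsched$ whose availability is at least that of every $(\wp,R)$-resilient scheduler, with the following guarantees.
\begin{enumerate}
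\item[(a)] Given $k\ge1$ such that $\cM$ has depth at most $k$, the scheduler $\rsched$ is $(\wp,R)$-resilient, hence optimal. The time is $(|\cM|\cdot(R+2))^{O(k)}$.
\item[(b)] For every $\cM$, the scheduler $\rsched$ is $(\wp-\eps,R)$-resilient. The time is
\[
((R+2)/\eps)^{O(\eps^{-1}\log\eps^{-1})}\cdot|\cM|^{O(1)}.
\]
\item[(c)] For every $\cM$, the scheduler $\rsched$ is $(\wp-\eps,(1+\eps)R)$-resilient. The time is
\[
2^{O(\eps^{-1}\log^2\eps^{-1})}\cdot(|\cM|+\log(R+2))^{O(1)}.
\]
\end{enumerate}
\end{theorem}

In (b) and (c), a scheduler may be returned even though no $(\wp,R)$-resilient scheduler exists. All three parts reduce to one problem, which we solve exactly.

\begin{definition}[Guarded MDPs]
A \emph{guarded MDP} is an MDP with state set $V$ and initial state $v_0$, together with
\begin{itemize}
\item a set $A\subseteq V$ of \emph{anchors} that contains $v_0$, a set $B\subseteq A$, and a set $C\subseteq V\setminus A$ of \emph{checkpoints};
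\item a payoff function $r\colon V\to\Nat$ that vanishes outside $B$;
\item a vector $u\in\Rat^A$ and, for each $a\in A$, a rational matrix $L_a$ with columns indexed by $A$.
\end{itemize}
For an $\sched$-history $\pi$, let $d_\pi$ be the conditional distribution of the first anchor visited strictly after $\pi$. The scheduler $\sched$ is \emph{admissible} if
\begin{description}
\item[(A1)] it almost surely visits $B$ infinitely often,
\item[(A2)] $L_ad_\pi\ge0$ for each $\sched$-history $\pi$ that ends in an anchor $a$, and
\item[(A3)] $u\cdot d_\pi\ge0$ for each $\sched$-history $\pi$ that ends in a checkpoint.
\end{description}
\end{definition}

\begin{proposition}\label{prop:guarded}
One can decide in polynomial time whether a guarded MDP has an admissible scheduler. If it does, one can compute in polynomial time a finite-memory admissible scheduler whose availability is maximal among all admissible schedulers, and which has the following property.
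\begin{description}
\item[(M)] At a history that has visited no checkpoint since its last anchor, the residual depends only on that anchor and the current state.
\end{description}
\end{proposition}

Section~\ref{sec:trans} derives Theorem~\ref{thm:main} from this proposition, Section~\ref{sec:solve} proves the proposition, and Section~\ref{sec:lower} gives the lower bounds.

\subsection{Transformations}\label{sec:trans}

The first two transformations add a bit $o$ to the state. It is $1$ iff an error has occurred, now or earlier, and $\Op$ has not been visited since. The second condition of resilience holds iff almost surely $o=0$ infinitely often. This will be (A1).

\subsubsection{Bounded depth.}
Let $\cM$ have depth at most $k$. The guarded MDP $\cG_1$ has states $(s,o,\omega)$, where the \emph{record} $\omega=(e_1,r_1,\ldots,e_j,r_j)$ satisfies $0\le j\le k$, $e_l\in\Err$ and $r_l\in\{0,\ldots,R+1\}$. Initially $\omega$ is empty. A state is an anchor if $\omega$ is empty, $s\in\Op$, or $r_j=R+1$. Actions, probabilities and payoffs are those of $s$. When a state is left, the record is updated in three steps:
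\begin{enumerate}
\item if the state is an anchor, erase the record;
\item if $s\in\Err$ and the record has fewer than $k$ pairs, append $(s,0)$;
\item if the record is nonempty, add $\cost(s)$ to its last entry, capping it at $R+1$.
\end{enumerate}
The set $B$ consists of the anchors with $o=0$; every reachable state with $o=0$ is an anchor. The checkpoints are the non-anchors with $s\in\Err$ and $j=k$.

The errors from one anchor up to, but excluding, the next form a cascade. Its first $k$ errors are recorded. Any further ones are checkpoints, and by the depth bound they share the deadline of the $k$-th. Call an anchor $(s,o,\omega)$ \emph{$l$-good} if $s\in\Op$, $l\le j$ and $r_l+\dots+r_j\le R$. The $l$-th recorded error has $T\le R$ iff the next anchor is $l$-good. We let $u(b)=1-\wp$ if $b$ is $k$-good, and $u(b)=-\wp$ otherwise.

A \emph{stem} is a sequence $\theta=(e_1,r_1,\ldots,e_{l-1},r_{l-1},e_l)$ with $1\le l\le k$. Every $L_a$ has one row for each stem, namely
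\[
L_a(\theta,b)=\begin{cases}
0&\text{if the record of $b$ does not begin with $\theta$,}\\
1-\wp&\text{if it does and $b$ is $l$-good,}\\
-\wp&\text{otherwise.}
\end{cases}
\]
The added components are determined by the history. Hence the schedulers of $\cM$ and $\cG_1$ correspond to each other, with equal availability.

\begin{lemma}\label{lem:exact}
Every $(\wp,R)$-resilient scheduler is admissible in $\cG_1$. Every admissible scheduler with property (M) is $(\wp,R)$-resilient.
\end{lemma}

\begin{proof}
Condition (A1) is almost-sure recovery, so assume that it holds. Condition (A3) is the probability bound for the errors that are not recorded. Let $\pi$ end in an anchor $a$. Row $\theta$ of $L_ad_\pi$ equals
\[
\sum_{\pi'}\Pr\nolimits^\sched(\pi'\mid\pi)\cdot\bigl(\Pr\nolimits^\sched_{\pi'}(T\le R)-\wp\bigr).
\]
Here $\pi'$ ranges over the $\sched$-histories that extend $\pi$, visit no further anchor, and end in the $l$-th error of the cascade, with stem $\theta$. If $\sched$ is resilient, all terms are nonnegative. Conversely, all these $\pi'$ end in the same state of $\cG_1$ and have visited no checkpoint since $a$. Under (M), the second factor is therefore the same in all terms, and (A2) makes it nonnegative. Every history that ends in a recorded error is such a $\pi'$.\qed
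\end{proof}

Since $\cG_1$ has size $(|\cM|(R+2))^{O(k)}$, Theorem~\ref{thm:main}(a) follows.

\subsubsection{Arbitrary depth.}
Put
\[
\eta=\eps/3,\qquad K=(2/\eta)\lceil\log_2(1/\eta)\rceil,\qquad\delta=\eta/K .
\]
The guarded MDP $\cG_2$ keeps a list $t\in\{-1,0,\ldots,R\}^K$ of \emph{clocks}, with the newest in slot~$1$. An entry is a remaining budget, and $-1$ means expired. At an error, the scheduler either relies on the newest clock or starts a new one. In the latter case it announces, for each clock, a probability of recovering before that clock is lost.

Each step of $\cM$ takes two steps in $\cG_2$. The first leads from an \emph{arrival state} $(s,o,t)$ to a \emph{departure state}. If $s\notin\Err$, the only move is to $\langle s,o,t\rangle$. If $s\in\Err$, the scheduler chooses among
\begin{itemize}
\item the checkpoint $\langle s,1,t\rangle$, and
\item the \emph{marks} $\langle s,1,(R,t_1,\ldots,t_{K-1}),q\rangle$, where $q\in\{0,\delta,2\delta,\ldots,1\}^K$ and $q_1\ge\wp-2\eta$.
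\end{itemize}
Thus a mark shifts every clock by one slot and discards the oldest. The second step executes an action of $s$ and leads to an arrival state. It replaces each entry $t_j$ of the current list by $\max(t_j-\cost(s),-1)$ if $s\notin\Op$, and by $-1$ if $s\in\Op$. A fresh initial state leads to the arrival state of $\sinit$ with all clocks expired.

The set $B$ consists of the departure states with $o=0$, and these have payoff $2\cdot\payoff(s)$. So mean payoffs are preserved. The anchors are the initial state, the marks, and the states of $B$. For an anchor $b$ and $1\le j\le K$, let
\[
\val_j(b)=\begin{cases}
q_{j+1}&\text{if $b$ is a mark with vector $q$, where $q_{K+1}=0$,}\\
1&\text{if $b$ is operational and has $t_j\ge0$,}\\
0&\text{otherwise.}
\end{cases}
\]
We put $u(b)=\val_1(b)-\wp+2\eta$. For a mark $a$ with vector $q$, we put $L_a(j,b)=\val_j(b)-q_j+\delta$ for $1\le j\le K$. All other anchors have $L_a=0$.

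A clock \emph{survives} if it is still in the list and unexpired at the next operational state. Given a scheduler that satisfies (A1) and a history that ends in a mark or checkpoint, let $p_j$ be the conditional probability that the clock now in slot $j$ survives, and let $p_{K+1}=0$. The next anchor is a mark or operational. Conditioning on the history up to it gives
\begin{equation}\label{eq:tower}
p_j=\E[p'_j],
\end{equation}
where $p'_j$ is the value of $p_{j+1}$ at the next anchor $b$ if $b$ is a mark, and $p'_j=\val_j(b)$ if $b$ is operational.

\begin{lemma}\label{lem:sound}
Every admissible scheduler of $\cG_2$ induces a $(\wp-\eps,R)$-resilient scheduler of $\cM$ with the same availability.
\end{lemma}

\begin{proof}
The induced scheduler keeps the added components in its memory. We claim that $p_j\ge q_j-(K+1-j)\delta$ at every history that ends in a mark. This is trivial for $j=K+1$. If it holds for $j+1$, then \eqref{eq:tower} gives
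\begin{equation}\label{eq:sound}
p_j\ \ge\ d_\pi\cdot\val_j-(K-j)\delta
\end{equation}
at every history $\pi$ that ends in a mark or checkpoint. At a mark, (A2) gives $d_\pi\cdot\val_j\ge q_j-\delta$, which proves the claim for $j$.

Hence $p_1\ge\wp-2\eta-K\delta=\wp-\eps$ at marks. The same bound holds at checkpoints by \eqref{eq:sound} and (A3). Every error passes through a mark or a checkpoint, and survival of the clock in slot~$1$ implies $T\le R$. Almost-sure recovery is (A1).\qed
\end{proof}

\begin{lemma}\label{lem:complete}
For every $(\wp,R)$-resilient scheduler $\sched$ of $\cM$ there is an admissible scheduler of $\cG_2$ with the same availability.
\end{lemma}

\begin{proof}
We follow $\sched$. On arriving at an error with history $\pi$ and list $t$, we choose a mark iff
\[
\Pr\nolimits^\sched_\pi(t_1<T\le R)>\eta .
\]
This rule makes the positions of the marks, the lists, and the numbers $p_j$ functions of the history in $\cM$. At a mark we announce $q_j=\delta\lceil p_j/\delta\rceil$. The availability is unchanged, and (A1) holds.

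We first show that marks are rare. Condition on any history that ends in an error, and let $Y$ be the number of marks at later errors before the next visit to $\Op$. Let $E_n$ be the event that $Y\ge n$ and that $t_1<T\le R$ holds on arrival at the $n$-th of these errors. The rule gives $\Pr(E_n)\ge\eta\Pr(Y\ge n)$.

The events $E_n$ are disjoint. Indeed, suppose that $E_n$ holds and $n<n'\le Y$. The remaining cost $T$ cannot increase during a repair, so $T\le R$ at mark $n'-1$. Let $x$ be the cost incurred between marks $n'-1$ and $n'$. On arrival at the error of mark $n'$ we have $T\le R-x=t_1$, so $E_{n'}$ fails.

Summing over $n$ gives $\E[Y]\le1/\eta$, and so $\Pr(Y\ge2/\eta)\le1/2$. This holds after every history that ends in an error. We may therefore apply it again after each group of $2/\eta$ marks, which yields $\Pr(Y\ge K)\le\eta$.

Now consider an error, after the choice between mark and checkpoint. By resilience and the rule, the entry $t_1$ now in slot~$1$ satisfies $\Pr(T\le t_1)\ge\wp-\eta$. This clock is discarded before recovery only if $Y\ge K$. Hence $p_1\ge\wp-2\eta$. In particular, the announced vectors are allowed. Since announcements are rounded up, \eqref{eq:tower} gives $d_\pi\cdot\val_j\ge p_j$. At a mark this is at least $q_j-\delta$, which is (A2). At a checkpoint it is at least $\wp-2\eta$ for $j=1$, which is (A3).\qed
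\end{proof}

The size of $\cG_2$ is polynomial in $|\cM|\cdot((R+2)(K/\eta+1))^K$. Lemmas~\ref{lem:sound} and~\ref{lem:complete} and Proposition~\ref{prop:guarded} thus give Theorem~\ref{thm:main}(b).

\subsubsection{Binary cost bounds.}
For $R=0$, part (c) follows from (b). For $R\ge1$, we now put
\[
\eta=\eps/4,\qquad N=3/\eta^3,\qquad R'=(1+2\eta)N,\qquad x(s)=N\cdot\cost(s)/R .
\]
We obtain $\cM'$ by splitting each state $s\notin\Op$ into two copies, of costs $\lfloor x(s)\rfloor$ and $\lfloor x(s)\rfloor+1$. Both have the actions of $s$, and they are error states if $s$ is. A transition into $s$ enters the second copy with conditional probability $x(s)-\lfloor x(s)\rfloor$. If $\sinit$ is split, its first copy is initial. Let $T'$ be the cost until recovery in $\cM'$, and let $T$ still refer to the original costs. The next lemma is a maximal inequality, proved in Appendix~\ref{app:round}.

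\begin{lemma}\label{lem:round}
For every scheduler of $\cM'$ and each of its histories, the following holds with conditional probability at least $1-\eta$: if $T\le R$ then $T'\le R'$, and if $T'\le R'$ then $T\le(1+\eps)R$.
\end{lemma}

By this lemma, a $(\wp,R)$-resilient scheduler of $\cM$ is $(\wp-\eta,R')$-resilient in $\cM'$ when it ignores the difference between copies. We run algorithm (b) on $\cM'$, $\wp-\eta$ and $R'$ with tolerance $\eta$. A negative answer is then correct for $\cM$. Otherwise we obtain a $(\wp-2\eta,R')$-resilient scheduler of $\cM'$, which we run in $\cM$ by drawing the copies in its memory. By Lemma~\ref{lem:round}, it is $(\wp-3\eta,(1+\eps)R)$-resilient. Both translations preserve availability and almost-sure recovery. Since $R'=O(\eps^{-3})$, Theorem~\ref{thm:main}(c) follows.

Note that $\cM'$ can have zero-cost cycles through errors even if all costs outside $\Op$ are positive in $\cM$. So it matters here that (b) needs no assumption on the model.

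\subsection{Solving the availability problem for guarded MDPs}\label{sec:solve}

We first optimize the behavior between two anchors and then combine such segments by a linear program.

Fix an anchor $a$. Let $\cN$ be the MDP in which all anchors are terminal and which starts in a fresh non-terminal copy $x_0$ of $a$. A scheduler of $\cN$ is \emph{proper} if it terminates almost surely. It is \emph{safe} if it is proper and satisfies (A3). We use both terms for other starting states too. Let $\tau$ be the number of steps until termination. The \emph{outcome} of a proper scheduler $\sched$ is $(d_\sched,\ell_\sched)$, where $d_\sched$ is the distribution of the terminal state and $\ell_\sched=\E^\sched[\tau]\in[1,\infty]$. We let $0\cdot\infty=0$.

\begin{lemma}\label{lem:oracle}
One can decide in polynomial time whether $\cN$ has a safe scheduler. If it does, there is a finite set $\Gamma_a$ of safe finite-memory schedulers such that:
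\begin{enumerate}
\item[(i)] the members of $\Gamma_a$ and their outcomes are rational, with bit size polynomial in the size of $\cN$ and $u$;
\item[(ii)] given $f\in\Rat^A$ and a rational $\gamma\ge0$, one can compute in polynomial time a member of $\Gamma_a$ that maximizes $d_\sched\cdot f-\gamma\ell_\sched$ over all safe schedulers $\sched$.
\end{enumerate}
\end{lemma}

If no safe scheduler exists, we let $\Gamma_a=\varnothing$. Taking $\gamma=0$ in (ii) and applying the separation theorem shows that
\begin{equation}\label{eq:hull}
d_\sched\in\operatorname{conv}\{d_\rho:\rho\in\Gamma_a\}\qquad\text{for every safe $\sched$.}
\end{equation}
The segment lengths of an arbitrary scheduler need not be uniformly integrable. The next lemma, proved in Appendix~\ref{app:trunc}, lets us truncate them.

\begin{lemma}\label{lem:trunc}
Let $f\in\Rat^A$, let $\gamma,\zeta>0$ be rational, and let $\mathit{opt}$ be the maximum in Lemma~\ref{lem:oracle}(ii). There is $H\in\Nat$ such that every safe $\sched$ satisfies
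\[
d_\sched\cdot f-\gamma\,\E^\sched[\min(\tau,H)]\ \le\ \mathit{opt}+\zeta .
\]
\end{lemma}

\subsubsection{Proof of Lemma~\ref{lem:oracle}.}
We use a standard consequence of linear programming duality; see \cite[Ch.~3]{Kallenberg}. Suppose that every state of an MDP has a proper scheduler, that terminal states have rewards $f$, and that each step costs $\gamma\ge0$. Then the optimal expected total reward over proper schedulers is the least solution $w$ of
\begin{equation}\label{eq:bellman}
w=f\ \text{ on terminal states},\qquad w(x)\ge-\gamma+\sum_{x'}P(x,\alpha,x')\,w(x'),
\end{equation}
where $x$ ranges over the non-terminal states and $\alpha$ over their actions. A proper MD scheduler that is optimal from all states can be computed in polynomial time. A proper memoryless scheduler is optimal from all states iff it uses only \emph{tight} actions, that is, actions for which the least solution satisfies \eqref{eq:bellman} with equality.

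For a proper scheduler $\sched$ started in $x$, let $U^\sched(x)$ be the expectation of $u$ at termination. Let $F^\sched(x)$ be the expectation of $f$ at termination minus $\gamma\E[\tau]$.

\paragraph{Pruning.}
We repeatedly delete the states that have no proper scheduler and, when there are none, the checkpoints at which the maximum of $U$ is negative. With a state we delete all actions that can lead to it. Residuals of safe schedulers are safe, so by induction a safe scheduler never visits a deleted state. If $x_0$ is deleted, there is no safe scheduler. Otherwise we work in the remaining MDP. It has a proper MD scheduler $\sched^{\max}$ that maximizes $U$ from all states, and this scheduler is safe from all states.

\paragraph{The stages.}
We choose checkpoints $c_1,c_2,\ldots$ and numbers $\varphi_1,\varphi_2,\ldots$ one at a time. In stage $j$, let $\cN_j$ be the MDP in which each $c_i$ with $i<j$ is terminal, with $u(c_i)=0$ and $f(c_i)=\varphi_i$. Let $C_j$ be the set of the remaining checkpoints. Within a stage, $F$ and $U$ refer to $\cN_j$.

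For $\lambda\ge0$, let $\Phi_j(x,\lambda)$ be the maximum of $F^\sched(x)+\lambda U^\sched(x)$ over the proper schedulers of $\cN_j$. It is convex and piecewise linear in $\lambda$, since finitely many MD schedulers suffice. For each $c\in C_j$, take the least minimizer of $\Phi_j(c,\cdot)$ on $[0,\infty)$. Let $\lambda_j$ be the largest of these numbers, or $0$ if $C_j=\varnothing$. For $j=1$ the minimizers exist, because the final slope is $U^{\sched^{\max}}(c)\ge0$. For $j>1$ we show their existence below. They are computed by linear programming, using \eqref{eq:bellman} with terminal rewards $f+\lambda u$ and with $\lambda$ as a variable.

Among the proper schedulers that use only actions tight for $\lambda_j$, compute MD schedulers $\sched^+$ and $\sched^-$ that maximize and minimize $U$, respectively, from all states. Then $U^{\sched^+}(x)$ is the right derivative of $\Phi_j(x,\cdot)$ at $\lambda_j$. Indeed, the value $U(x)$ of any scheduler optimal for $\lambda_j$ is a subgradient. Moreover, some MD scheduler is optimal from all states along a sequence decreasing to $\lambda_j$. It is then optimal for $\lambda_j$, and its slope is the right derivative. Likewise, $U^{\sched^-}(x)$ is the left derivative if $\lambda_j>0$. The choice of $\lambda_j$ now gives $U^{\sched^+}\ge0$ on $C_j$.

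If $\lambda_j=0$, we put $\sched_j=\sched^+$ and stop.

If $\lambda_j>0$, then $U^{\sched^-}(c)<0$ for a checkpoint $c$ whose least minimizer is $\lambda_j$. We turn $\sched^+$ into $\sched^-$ one state at a time, in order of increasing distance to the terminal states in the graph of $\sched^-$. Every intermediate scheduler is proper: a switched state has a path through switched states to a terminal state, and any other state has a path to a terminal or a switched state. So there are proper MD schedulers $\tsched$ and $\tsched'$ that use only tight actions and differ in a single state $z$, such that $U\ge0$ holds on $C_j$ for $\tsched$ but not for $\tsched'$.

Let $\tsched_\theta$ agree with both outside $z$, and in $z$ follow $\tsched'$ with probability $\theta$ and $\tsched$ otherwise. Let $p,p'>0$ be the probabilities that $\tsched$ and $\tsched'$, started in $z$, never return to $z$. Then $\tsched_\theta$ is proper, and
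\begin{align*}
U^{\tsched_\theta}(z)&=\frac{(1-\theta)p\,U^{\tsched}(z)+\theta p'\,U^{\tsched'}(z)}{(1-\theta)p+\theta p'},\\
U^{\tsched_\theta}(x)&=U^{\tsched}(x)+\Pr\nolimits^{\tsched}_x(\text{visit }z)\cdot\bigl(U^{\tsched_\theta}(z)-U^{\tsched}(z)\bigr).
\end{align*}
Thus the vector $U^{\tsched_\theta}$ moves monotonically along a line segment, as in the line theorem of \cite{Dadashi}. The largest $\theta$ with $U^{\tsched_\theta}\ge0$ on $C_j$ is a rational $\theta_j<1$. It is computable in polynomial time from $\tsched$, $\tsched'$ and $C_j$, without reference to $f$, $\gamma$ or the $\varphi_i$. Put $\sched_j=\tsched_{\theta_j}$. By continuity, some $c_j\in C_j$ has $U^{\sched_j}(c_j)=0$. Since $\sched_j$ uses only tight actions, we may define
\[
\varphi_j=F^{\sched_j}(c_j)=\Phi_j(c_j,\lambda_j)
\]
and proceed to the next stage.

\paragraph{The multipliers do not increase.}
The terminal values given to $c_j$ are its values under $\sched_j$. So $\sched_j$ has the same $F$ and $U$ in $\cN_{j+1}$ as in $\cN_j$. Also, $\Phi_j(\cdot,\lambda_j)$ solves \eqref{eq:bellman} in $\cN_{j+1}$ for the rewards $f+\lambda_ju$. Hence $\sched_j$ is still optimal for $\lambda_j$ in $\cN_{j+1}$. For each $c\in C_{j+1}$, the function $\Phi_{j+1}(c,\cdot)$ therefore has the subgradient $U^{\sched_j}(c)\ge0$ at $\lambda_j$. Its least minimizer thus exists and is at most $\lambda_j$. So $\lambda_{j+1}\le\lambda_j$.

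\paragraph{The scheduler.}
The procedure stops in some stage $J\le|C|+1$. It returns the following scheduler $\rho$, which has modes $1,\ldots,J$ and starts in mode $J$. In mode $j$ it follows $\sched_j$ until it terminates or reaches some $c_i$ with $i<j$. In the latter case it changes to mode $i$.

By induction on $j$, the scheduler $\rho$ is proper in mode $j$, and its values $F$ and $U$ in this mode are those of $\sched_j$ in $\cN_j$. Since $U^{\sched_j}\ge0$ on $C_j$, it is safe. Its objective value is $\Phi_J(x_0,0)$.

The description of $\rho$ consists of the $c_j$, of MD schedulers, and of the $\theta_j$. Its size is bounded by a polynomial that does not depend on $f$ and $\gamma$. Let $\Gamma_a$ be the set of all possible outputs. Outcomes are solutions of linear systems of polynomial size, so (i) holds. For the same reason $\varphi_j$, which is the value of $\rho$ from $c_j$ in mode $j$, has bit size bounded by one polynomial in the input for all $j$. So the whole procedure takes polynomial time.

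\paragraph{Optimality.}
We show by induction on $j$ that every scheduler $\sched$ of $\cN$ that is safe from a state $x$ satisfies
\[
F^\sched(x)+\lambda_jU^\sched(x)\ \le\ \Phi_j(x,\lambda_j),
\]
where the left side is evaluated in $\cN$. Consider a history at which $\sched$ first visits $\{c_1,\ldots,c_{j-1}\}$, say in $c_i$. The residual is safe from the checkpoint $c_i$, so it has $U\ge0$. As $\lambda_j\le\lambda_i$, the induction hypothesis shows that it satisfies
\[
F+\lambda_jU\ \le\ F+\lambda_iU\ \le\ \Phi_i(c_i,\lambda_i)=\varphi_i .
\]
Stopping at all these histories with reward $\varphi_i$ therefore does not decrease $F+\lambda_jU$. The result is a proper scheduler of $\cN_j$, which proves the inequality. For $j=J$ it reads $F^\sched(x_0)\le\Phi_J(x_0,0)$, and (ii) follows.\qed

\subsubsection{Proof of Proposition~\ref{prop:guarded}.}
For a nonnegative vector $y$ indexed by $\Gamma_a$, write
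\[
m(y)=\sum_\rho y_\rho,\qquad d(y)=\sum_\rho y_\rho d_\rho,\qquad \ell(y)=\sum_\rho y_\rho\ell_\rho .
\]
The linear programs below are feasible and bounded. They have polynomially many rows, and possibly exponentially many columns, each of polynomial bit size. For such a program, a polynomial-time separation algorithm for the dual yields optimal primal and dual solutions in polynomial time, and the primal solution uses only columns returned by that algorithm \cite[Thm.~6.4.9 and Lemma~6.5.15]{GLS}. In our programs, once the signs of the dual variables have been checked, separation amounts to maximizing expressions $d_\rho\cdot f-\gamma\ell_\rho$ with $\gamma\ge0$. This is Lemma~\ref{lem:oracle}(ii).

\paragraph{The usable anchors.}
For $W\subseteq A$, a \emph{$W$-mixture at $a$} is a distribution $y$ on $\Gamma_a$ such that $L_ad(y)\ge0$ and $d(y)$ is supported in $W$. For $a,b\in W$, draw an edge from $a$ to $b$ if some $W$-mixture at $a$ has $d(y)(b)>0$. To test this, maximize $d(y)(b)$ under these constraints, with $m(y)=1$ relaxed to $m(y)\le1$. Starting from $W=A$, we repeatedly delete an anchor that has no outgoing edge or no path to $B\cap W$, and recompute the edges.

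\begin{lemma}\label{lem:usable}
No anchor that an admissible scheduler visits with positive probability is ever deleted.
\end{lemma}

\begin{proof}
Suppose that all these anchors are still in $W$, and let the history $\pi$ end in one of them, $a$. The residual at $\pi$, stopped at the next anchor, is safe by (A1) and (A3). By \eqref{eq:hull} and (A2), $d_\pi=d(y)$ for a $W$-mixture $y$. So consecutive anchors of any history are joined by an edge. By (A1), $a$ has a nonempty path to $B\cap W$.\qed
\end{proof}

If $v_0$ is deleted, we report that no admissible scheduler exists. Otherwise let $W$ be the final set. For each $a\in W$ we average witnesses for the outgoing edges. This gives a $W$-mixture $z^a$ that takes each of these edges with positive probability. From now on, each $L_a$ also contains the rows expressing $d(b)\le0$ for $b\notin W$. By Lemma~\ref{lem:usable}, this does not change admissibility.

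\paragraph{The linear program.}
For each $a\in W$ we introduce nonnegative vectors $x^a$ and $y^a$ indexed by $\Gamma_a$. We maximize $\sum_ar(a)\,m(x^a)$ subject to the following constraints for all $a\in W$:
\begin{align}
m(x^a)&=\sum_{b\in W}d(x^b)(a),\tag{P1}\label{P1}\\
\ell(x^a)+m(y^a)&\le1+\sum_{b\in W}d(y^b)(a),\tag{P2}\label{P2}\\
L_ad(x^a)&\ge0,\qquad L_ad(y^a)\ge0.\tag{P3}\label{P3}
\end{align}
The zero vector is feasible. Summing \eqref{P2} gives $\sum_am(x^a)\le\sum_a\ell(x^a)\le|W|$, so the objective is bounded. The dual has variables $h(a)$, $g(a)\ge0$ and $\mu_a,\nu_a\ge0$. With $g=h=0$ outside $W$, its constraints for $a\in W$ and $\rho\in\Gamma_a$ are
\begin{align}
d_\rho\cdot(h+L_a^{\top}\mu_a)-g(a)\ell_\rho&\le h(a)-r(a),\tag{D1}\label{D1}\\
d_\rho\cdot(g+L_a^{\top}\nu_a)&\le g(a).\tag{D2}\label{D2}
\end{align}
Fix optimal solutions of both programs. By complementary slackness, \eqref{P2} is an equality whenever $g(a)>0$, and
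\begin{align}
r(a)m(x^a)+d(x^a)\cdot h-m(x^a)h(a)&=g(a)\ell(x^a),\tag{S1}\label{S1}\\
d(y^a)\cdot g&=m(y^a)g(a).\tag{S2}\label{S2}
\end{align}

At each visit to an anchor $a$, the scheduler $\rsched$ draws a member of $\Gamma_a$ and follows it until the next anchor. It draws according to
\[
\begin{cases}
z^a&\text{if $g(a)=0$,}\\
x^a/m(x^a)&\text{if $g(a)>0$ and $x^a\ne0$,}\\
y^a/m(y^a)&\text{otherwise.}
\end{cases}
\]
In the last case $m(y^a)\ge1$, because \eqref{P2} is an equality.

\begin{lemma}\label{lem:attain}
The scheduler $\rsched$ is admissible and has availability $g(v_0)$.
\end{lemma}

\begin{proof}
It uses $W$-mixtures of safe schedulers, so (A2) and (A3) hold. The successive anchors form a Markov chain on $W$. We first show that $g$ is harmonic for this chain. By \eqref{D2}, every $W$-mixture $y$ at $a$ has $0\le d(y)\cdot g\le g(a)$. This settles the first case in the definition of $\rsched$, and \eqref{S2} settles the third. For the second, note that $d(x^a)\cdot g\le m(x^a)g(a)$ for all $a$. By \eqref{P1}, the two sides have the same sum over $a$, so equality holds for each $a$.

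Let $D$ be a bottom strongly connected component of the chain. The harmonic function $g$ has a constant value $g_D$ on $D$. We claim that $D$ meets $B$ and that the mean payoff in $D$ is almost surely at least $g_D$. If $g_D=0$, then $D$ is closed under all edges by the choice of the $z^a$. So it meets $B$, and the claim holds.

Let $g_D>0$. Some $a\in D$ has $x^a\ne0$. Otherwise, summing the equalities \eqref{P2} over $D$ would give $\sum_{a\in D}m(y^a)\ge|D|+\sum_{a\in D}m(y^a)$. By \eqref{P1}, the property $x^a\neq0$ passes to successors in the chain, so it holds throughout $D$. Summing \eqref{P1} over $D$ shows that no $d(x^b)$ with $b\notin D$ puts mass on $D$. So $(m(x^a))_{a\in D}$ is a stationary measure on $D$. By the renewal-reward theorem, the mean payoff in $D$ is almost surely
\[
\frac{\sum_{a\in D}r(a)m(x^a)}{\sum_{a\in D}\ell(x^a)} .
\]
When we sum \eqref{S1} over $D$, the terms with $h$ cancel, so this ratio is $g_D$. It is positive, and hence $D$ meets $B$.

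The claim gives (A1). Since $g$ is harmonic, it also shows that the availability is at least $g(v_0)$. The next lemma gives the reverse inequality.\qed
\end{proof}

\begin{lemma}\label{lem:upper}
Every admissible scheduler has availability at most $g(v_0)$.
\end{lemma}

\begin{proof}
Let $a_0,a_1,\ldots\in W$ be the successive anchors, and let $\tau_i$ be the number of steps from $a_i$ to $a_{i+1}$. Given the history up to $a_i$, the next segment is produced by a safe scheduler whose distribution $d$ satisfies $L_{a_i}d\ge0$. By \eqref{eq:hull} and \eqref{D2}, the sequence $g(a_i)$ is a supermartingale. It takes finitely many values. So it is almost surely eventually equal to a random constant $G$, and $\E[G]\le g(v_0)$.

Fix a rational $\zeta>0$. For each $a\in W$, apply Lemma~\ref{lem:trunc} with $f=h+L_a^{\top}\mu_a$ and $\gamma=g(a)+\zeta$. By \eqref{D1}, we have $\mathit{opt}\le h(a)-r(a)$. Let $H$ be the largest of the resulting bounds. As $d\cdot h\le d\cdot f$, the uniformly bounded random variables
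\[
r(a_i)+h(a_{i+1})-h(a_i)-(g(a_i)+\zeta)\min(\tau_i,H)
\]
have conditional expectation at most $\zeta$, given the history up to $a_i$. By the strong law for bounded martingale differences, almost surely
\[
\sum_{i<n}r(a_i)\ \le\ \sum_{i<n}(g(a_i)+\zeta)\tau_i+\zeta n+o(n).
\]
Divide by $\sum_{i<n}\tau_i\ge n$. Only anchors earn payoff, so the lower limit of the average payoff is at most $G+2\zeta$. Take expectations and let $\zeta\to0$.\qed
\end{proof}

It remains to establish (M). For each $a\in W$, compute the expected number of uses of each state--action pair under the mixture at $a$, up to the first checkpoint or the next anchor. These numbers are finite. The memoryless scheduler that chooses actions in proportion to them has the same expected numbers of uses \cite[Ch.~3]{Kallenberg}. Hence it has the same expected duration and the same distribution of the state in which this phase ends. We use it for this phase. If the phase ends in a checkpoint $c$, we draw $\rho$ from its conditional distribution under the mixture, given that the phase ends in $c$. We then continue as $\rho$ does when it arrives at $c$ in its initial mode. No member of $\Gamma_a$ changes its mode before the first checkpoint, so the outcome of the segment is unchanged and the segment remains safe. The proof of Lemma~\ref{lem:attain} therefore still applies, and (M) holds. This proves Proposition~\ref{prop:guarded}.\qed

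\subsection{Lower complexity bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Assume ETH. Let $f$ be a computable function and $0<\kappa<1$.
\begin{enumerate}
\item[(a)] No algorithm decides in time $f(k)\cdot(|\cM|+R)^{o(k)}$ whether a model of depth at most $k$ has a $(\frac12,R)$-resilient scheduler.
\item[(b)] No algorithm distinguishes in time $f(1/\eps)\cdot(|\cM|+R)^{O((1/\eps)^{1-\kappa})}$ the models that have a $(\frac12,R)$-resilient scheduler from those that have no $(\frac12-\eps,R)$-resilient scheduler.
\end{enumerate}
Both statements hold for models that are acyclic except for one absorbing state.
\end{theorem}

In particular, under ETH, the running time of Theorem~\ref{thm:main}(c) cannot be achieved with the original cost bound.

We reduce from binary constraint satisfaction (2-CSP). An instance has $k$ variables over $\{1,\ldots,n\}$ and a nonempty list of constraints, each on two distinct variables. We may assume that each constraint has a satisfying pair, as otherwise the instance can be rejected at once. We use two consequences of ETH. First, satisfiability cannot be decided in time $f(k)n^{o(k)}$, even with one constraint per pair of variables, since it includes the clique problem \cite{CHKX}. Second, there is a constant $\gamma_0>0$ with the following property \cite{GLRSW}. For instances with $O(k)$ constraints, no algorithm with running time $f(k)n^{O(k^{1-\kappa})}$ distinguishes satisfiable instances from those in which every assignment violates at least a fraction $\gamma_0$ of the constraints. A sharper exponent is given in \cite{BKM}.

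\begin{lemma}\label{lem:csp}
From a 2-CSP instance one can compute in polynomial time an MDP with repair that is acyclic except for one absorbing state and has depth at most $2k$, such that the following holds for $R=2kn+1$. If the instance is satisfiable, there is a $(\frac12,R)$-resilient scheduler. If every assignment violates at least a fraction $\gamma$ of the constraints and $0\le\eps<\gamma/(32k)$, there is no $(\frac12-\eps,R)$-resilient scheduler.
\end{lemma}

\begin{proof}
Variable $i$ owns the \emph{blocks} $2i-1$ and $2i$. For a value $v$, put
\[
\mathit{pos}(2i-1,v)=(2i-2)n+v,\qquad\mathit{pos}(2i,v)=2in+1-v .
\]
Thus $(l-1)n<\mathit{pos}(l,v)\le ln$. The only operational state $\mathit{op}$ is absorbing. For $1\le t\le R$, a state $w_t$ of cost $t$ leads to $\mathit{op}$. All unspecified costs and all payoffs are $0$.

For $i=1,\ldots,k$, the scheduler chooses a value $v_i$ and passes through the two blocks of variable $i$. The state stores $v_i$ only during these blocks. With value $v$, block $l$ consists of a non-error state of cost $\mathit{pos}(l,v)-1-(l-1)n$, followed by an error state of cost $ln+1-\mathit{pos}(l,v)$. Each block costs $n$. So the cost from the error of block $l$ to the end of block $2k$ is $R-\mathit{pos}(l,v)$.

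A \emph{test} follows block $2k$. With probability $1/2$ it moves to $w_R$. Otherwise a constraint is drawn uniformly, and the scheduler \emph{claims} a pair of values that satisfies it. Then one of the four blocks $l'$ of its variables is drawn uniformly. The path moves to $w_{\mathit{pos}(l',v')}$, where $v'$ is the value claimed for the owner of $l'$.

Let $\beta_l$ be the probability that the test moves to $w_R$ or draws a block $l'>l$. It does not depend on the scheduler, and $1\ge\beta_1\ge\dots\ge\beta_{2k}=1/2$. After the error of a block $l<2k$, we let the path continue only with probability $\beta_{l+1}/\beta_l$ and send it to $\mathit{op}$ otherwise. Such an early exit repairs all errors in time. From the error of block $l$, the test is reached with probability $1/(2\beta_l)\ge1/2$.

Let $\mathit{Late}_l$ be the event that the test draws $l'=l$ and $\mathit{pos}(l,v')>\mathit{pos}(l,v)$, where $v$ is the chosen and $v'$ the claimed value. An exit through $w_t$ repairs the error of block $l$ in time iff $t\le\mathit{pos}(l,v)$. So every history $\pi$ that ends in this error satisfies
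\[
\Pr\nolimits^\sched_\pi(T>R)=\frac{\beta_l}{2\beta_l}+\Pr\nolimits^\sched_\pi(\mathit{Late}_l)=\frac12+\Pr\nolimits^\sched_\pi(\mathit{Late}_l).
\]
A scheduler that chooses and claims according to a satisfying assignment is therefore $(\frac12,R)$-resilient.

Conversely, a $(\frac12-\eps,R)$-resilient scheduler has $\Pr(\mathit{Late}_l)\le\eps$ for all $l$. The test is reached with probability at least $1/2$, and by then all values have been chosen. With conditional probability at least $\gamma/2$, it draws a constraint that these values violate. The claimed value of some variable then differs from the chosen one. Since $\mathit{pos}$ increases with the value in one block of this variable and decreases in the other, at least one of the four blocks is late if drawn. Hence
\[
2k\eps\ \ge\ \sum_l\Pr(\mathit{Late}_l)\ \ge\ \frac12\cdot\frac\gamma2\cdot\frac14 ,
\]
that is, $\eps\ge\gamma/(32k)$.\qed
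\end{proof}

Theorem~\ref{thm:lower}(a) follows from Lemma~\ref{lem:csp} with $\eps=0$ and the first consequence of ETH. Part (b) follows from the second, with $\gamma=\gamma_0$ and $1/\eps=\lceil33/\gamma_0\rceil\cdot k$.

\begin{thebibliography}{99}

\bibitem{BKM}
M.~Bafna, Karthik~C.~S., and D.~Minzer.
Near optimal constant inapproximability under ETH for fundamental problems in parameterized complexity.
In \emph{STOC}, 2025.

\bibitem{BDKKR}
C.~Baier, C.~Dubslaff, \v{L}.~Koren\v{c}iak, A.~Ku\v{c}era, and V.~\v{R}eh\'ak.
Synthesis of optimal resilient control strategies.
In \emph{ATVA}, 2017. arXiv:1707.03223.

\bibitem{BBGR}
B.~Bordais, D.~Busatto-Gaston, S.~Guha, and J.-F.~Raskin.
Strategy synthesis for global window PCTL.
In \emph{ICALP}, 2022. arXiv:2204.14107.

\bibitem{BBFK}
T.~Br\'azdil, V.~Bro\v{z}ek, V.~Forejt, and A.~Ku\v{c}era.
Stochastic games with branching-time winning objectives.
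In \emph{LICS}, 2006.

\bibitem{CHKX}
J.~Chen, X.~Huang, I.~A.~Kanj, and G.~Xia.
Strong computational lower bounds via parameterized complexity.
\emph{J. Comput. Syst. Sci.}, 72(8), 2006.

\bibitem{Dadashi}
R.~Dadashi, A.~Ali Ta\"{\i}ga, N.~Le~Roux, D.~Schuurmans, and M.~G.~Bellemare.
The value function polytope in reinforcement learning.
In \emph{ICML}, 2019.

\bibitem{GLS}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver.
\emph{Geometric Algorithms and Combinatorial Optimization}.
Springer, 1988.

\bibitem{GLRSW}
V.~Guruswami, B.~Lin, X.~Ren, Y.~Sun, and K.~Wu.
Almost optimal time lower bound for approximating parameterized clique, CSP, and more, under ETH.
arXiv:2404.08870, 2024.

\bibitem{HK}
C.~Haase and S.~Kiefer.
The odds of staying on budget.
In \emph{ICALP}, 2015. arXiv:1409.8228.

\bibitem{HoKa}
A.~Hordijk and L.~C.~M.~Kallenberg.
Linear programming and Markov decision chains.
\emph{Management Science}, 25(4), 1979.

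\bibitem{Kallenberg}
L.~C.~M.~Kallenberg.
\emph{Linear Programming and Finite Markovian Control Problems}.
Mathematical Centre Tracts 148, Amsterdam, 1983.

\bibitem{MM}
A.~Marcet and R.~Marimon.
Recursive contracts.
\emph{Econometrica}, 87(5), 2019.

\bibitem{McM}
J.~McMahan.
Polynomial-time approximability of constrained reinforcement learning.
In \emph{ICML}, 2025.

\bibitem{Morris}
R.~Morris.
Counting large numbers of events in small registers.
\emph{Commun. ACM}, 21(10), 1978.

\bibitem{TW}
J.~Thomas and T.~Worrall.
Self-enforcing wage contracts.
\emph{Review of Economic Studies}, 55(4), 1988.

\bibitem{VWB}
P.~Varaiya, J.~Walrand, and C.~Buyukkoc.
Extensions of the multiarmed bandit problem: the discounted case.
\emph{IEEE Trans. Automat. Control}, 30(5), 1985.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:round}}\label{app:round}

Condition on a history. Let $s_0,s_1,\ldots$ be the underlying states of $\cM$ from its last position on. Let $X_n=\sum_{i\le n}x(s_i)$, with $X_{-1}=0$. Let $\xi_i$ be the cost of the $i$-th state in $\cM'$ minus $x(s_i)$, and let $X'_n=X_n+\sum_{i\le n}\xi_i$ be the accumulated cost in $\cM'$.

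We have $|\xi_0|\le1$. For $i\ge1$, given the past and $s_i$, the variable $\xi_i$ has mean $0$ and variance at most $\min(x(s_i),1)$. Hence
\[
D_n=\sum_{i=1}^n\mathbf{1}[X_{i-1}\le2N]\cdot\xi_i
\]
is a martingale. On every path,
\[
\sum_{i\ge1}\mathbf{1}[X_{i-1}\le2N]\cdot\min(x(s_i),1)\ \le\ 2N+1,
\]
so $\E[D_n^2]\le3N$. Kolmogorov's maximal inequality for martingales gives
\[
\Pr\bigl(\sup\nolimits_n|D_n|>\eta N\bigr)\ \le\ \frac{3N}{\eta^2N^2}=\eta .
\]
Outside this event, $|X'_n-X_n|\le\eta N+1\le2\eta N$ for all $n$ with $X_{n-1}\le2N$. We show that both implications then hold.

If $\Op$ is never reached, then $T=T'=\infty$ and there is nothing to prove. Otherwise let $n^*$ be the first position in $\Op$. If $T\le R$, then $X_{n^*}\le N$, and so $T'=X'_{n^*}\le R'$. If $T>(1+\eps)R$, let $n\le n^*$ be the first index with $X_n>(1+4\eta)N$. Then $X_{n-1}\le2N$, and so $T'\ge X'_n>(1+2\eta)N=R'$.\qed

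\section{Proof of Lemma~\ref{lem:trunc}}\label{app:trunc}

We use the pruned MDP and the scheduler $\sched^{\max}$ from the proof of Lemma~\ref{lem:oracle}. Let $\ell_{\max}$ be the largest expected termination time of $\sched^{\max}$ over all starting states. Put $Q=2\|f\|_\infty+\gamma\ell_{\max}>0$, and choose $H$ so large that $\|f\|_\infty-\gamma H\zeta/Q\le\mathit{opt}$. Let $\sched$ be safe, and let $p=\Pr^\sched(\tau>H)$.

If $p>\zeta/Q$, then $\E^\sched[\min(\tau,H)]\ge H\zeta/Q$, and the claim follows from the choice of $H$.

If $p\le\zeta/Q$, let $\sched'$ follow $\sched$ for $H$ steps and $\sched^{\max}$ afterwards. This scheduler is proper. Since $\sched^{\max}$ maximizes $U$, the change does not decrease the conditional expectation of $u$ at any history with fewer than $H$ steps. At all other histories, (A3) holds because $\sched^{\max}$ is safe. So $\sched'$ is safe. Moreover,
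\[
d_\sched\cdot f\le d_{\sched'}\cdot f+2p\|f\|_\infty
\qquad\text{and}\qquad
\ell_{\sched'}\le\E^\sched[\min(\tau,H)]+p\,\ell_{\max}.
\]
Hence $d_\sched\cdot f-\gamma\,\E^\sched[\min(\tau,H)]\le d_{\sched'}\cdot f-\gamma\ell_{\sched'}+pQ\le\mathit{opt}+\zeta$.\qed

\end{document}
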